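# An Optimal Johnson–Lindenstrauss Lemma for Kullback–Leibler Divergence Between Multivariate Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Johnson–Lindenstrauss lemma places $n$ Euclidean points in dimension $O(\varepsilon^{-2}\log n)$ with relative error $\varepsilon$. Existing work extends it to information distances that embed in Hilbert space, which excludes the Kullback–Leibler (KL) divergence. We determine the corresponding dimension for KL divergence between multivariate Gaussians. Suppose that $n$ Gaussians lie within divergence $R\ge1$ of a common Gaussian, in either one of the two orientations. An explicit random map then sends them to Gaussians in dimension $O(R\varepsilon^{-2}\log n)$ and preserves the divergence of every ordered pair within a factor $1\pm\varepsilon$. This holds even though the divergences may be exponential in $R$. Conversely, for small $\varepsilon$ and $R\varepsilon^{-2}\le n^{1/8}$, some families need dimension $\Omega(R\varepsilon^{-2}\log n)$ under every map. We also discuss applications to retrieval and to trust-region methods.

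## I. Introduction

Many learning methods represent each object by a probability distribution and compare objects by KL divergence. Gaussians are a common choice, for example in word embeddings [1] and distributional clustering [2]. For $\mathcal N_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$,

$$
2\,\mathrm{KL}(\mathcal N_1\|\mathcal N_2)=\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-d-\log\det(\Sigma_2^{-1}\Sigma_1)+(\mu_1-\mu_2)^\top\Sigma_2^{-1}(\mu_1-\mu_2).
$$

Each distribution has order $d^2$ parameters, so one would like to lower $d$. We call Gaussians $\tilde{\mathcal N}_1,\dots,\tilde{\mathcal N}_n$ on $\mathbb R^m$ an *$\varepsilon$-embedding* of $\mathcal N_1,\dots,\mathcal N_n$ if

$$
\bigl|\mathrm{KL}(\tilde{\mathcal N}_i\|\tilde{\mathcal N}_j)-\mathrm{KL}(\mathcal N_i\|\mathcal N_j)\bigr|\le\varepsilon\,\mathrm{KL}(\mathcal N_i\|\mathcal N_j)\quad\text{for all }i,j.
$$

The Euclidean version of this problem is settled by Johnson and Lindenstrauss [3] and by Larsen and Nelson [4]. Abdullah *et al.* [5] obtained dimension reduction from distributions to distributions for the Hellinger, Jensen–Shannon and symmetrized $\chi^2$ divergences. Their argument passes through Hilbert space. KL divergence is asymmetric and has no such representation.

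The answer for KL divergence depends on the spread of the family. A family has *radius at most $R$* if some Gaussian $\mathcal N_0$, called a center, satisfies

$$
\max_i\mathrm{KL}(\mathcal N_0\|\mathcal N_i)\le R\qquad\text{or}\qquad\max_i\mathrm{KL}(\mathcal N_i\|\mathcal N_0)\le R .
$$

This paper answers the following question: *what is the least dimension in which every family of $n$ Gaussians of radius at most $R$ has an $\varepsilon$-embedding?*

We make three contributions.

1. Dimension $O(R\varepsilon^{-2}\log n)$ suffices for every $R\ge1$. Once the center is fixed, the map treats each Gaussian separately.
2. This is optimal in $R$, $\varepsilon$ and $n$ simultaneously when $\varepsilon$ is below an absolute constant and $R\varepsilon^{-2}\le n^{1/8}$. The lower bound covers data-dependent maps.
3. We derive guarantees for retrieval of Gaussian embeddings and for the iterates of trust-region methods.

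Section II covers earlier work and Section III fixes notation. Section IV states the results and outlines their proofs. Section V gives comparisons and applications, and Section VI concludes. The appendices contain the full proofs.

## II. Related Work

Dimension reduction on the probability simplex was studied by Kyng *et al.* [6] and then by Abdullah *et al.* [5]. Bhattacharya *et al.* [7] showed that embedding KL divergence into any metric space can incur arbitrarily large distortion. Benjamini and Makarychev [8] proved a Johnson–Lindenstrauss lemma for hyperbolic space. For covariance matrices, Harandi *et al.* [9] learn linear projections from data. Sao [10] computes how much Gaussian divergence a random projection retains. For a mean shift, the expected fraction is $m/d$.

Zhang *et al.* [11] found the largest possible asymmetry of Gaussian KL divergence. It is attained when the covariances differ in one direction, and our Lemma F.1 is a stability version of this fact. Xiao *et al.* [12] proved the sharp relaxed triangle inequality, whose extremal pair stretches and compresses one axis. Our hard instance consists of such pairs with the two axes tilted apart.

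Trace-corrected bilinear sketches were used for eigenvalue estimation by Swartworth and Woodruff [13]. Our lower bound follows the encoding approach of [4] and [14], with a compression step taken from the perceptron argument [15].

We know of no earlier relative-error embedding for Gaussian KL divergence that allows arbitrary covariances and has target dimension independent of $d$.

## III. Notations

All Gaussians are nondegenerate. Table I lists the notation.

**Table I. Notations**

| Notation | Description |
|---|---|
| $\varphi(x)$ | $x-1-\log x$ |
| $\mathcal D(A,B)$ | $\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A)$, for $A,B\succ0$ |
| $\mathcal B_R$ | $\{A\succ0:\mathcal D(I,A)\le2R\}$ |
| $\psi(E)$ | $\operatorname{tr}E-\log\det(I+E)$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean or Frobenius inner product and norm |
| $\lVert\cdot\rVert_{\rm op}$ | operator norm |
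| $\lvert\xi\rvert_q$ | $L^q$ norm of a random variable |
| $x\lesssim y$ | $x\le Cy$ for an absolute constant $C$ |

Following Calvo and Oller [16], associate with $\mathcal N(\mu,\Sigma)$ the matrix

$$
A=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.\tag{1}
$$

Block inversion gives $\mathcal D(A_1,A_2)=2\,\mathrm{KL}(\mathcal N_1\|\mathcal N_2)$. The function $\mathcal D$ is invariant under a common congruence. It also satisfies $\mathcal D(A,B)=\mathcal D(B^{-1},A^{-1})$ and

$$
\mathcal D(A,B)=\mathcal D(A,I)+\mathcal D(I,B)+\langle A-I,B^{-1}-I\rangle.\tag{2}
$$

Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal eigensystems of $A$ and $B$. The matrix $p_{ij}=\langle u_i,v_j\rangle^2$ is doubly stochastic, which gives the standard formula [17]

$$
\mathcal D(A,B)=\sum_{i,j}p_{ij}\,\varphi(\alpha_i/\beta_j).\tag{3}
$$

## IV. Optimal Embedding Dimension

### A. Core Lemma IV.1

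We first define the map on positive definite $d\times d$ matrices. Put $\theta=1/200$. Let $b(x)$ be the point of $[e^{-2\theta},e^{2\theta}]$ nearest to $x$, and let

$$
a(x)=\sqrt{x/b(x)},\qquad\omega(x)=\min\{1,(|\log x|/\theta-1)_+\}.
$$

For $A\succ0$, define by functional calculus

$$
M=b(A),\quad T=a(A),\quad\Omega=\omega(A),\quad X=T-I,\quad Y=T^{-1}-I.
$$

These matrices commute, and $A=TMT$, $\Omega X=X$, $\Omega Y=Y$. The *moderate factor* $M$ is well conditioned. The *extreme factor* $T$ carries the rest of the spectrum.

Let $G\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Set

$$
N=G^\top G-I,\qquad\Phi(P)=GPG^\top-\frac{\operatorname{tr}P}{m}I,\qquad U=(I+N\Omega)^{-1}.
$$

The image of $A$ is

$$
\tilde A=\tilde T\tilde M\tilde T^\top,\qquad\tilde M=I+\Phi(M-I),\qquad\tilde T=I+GXUG^\top.\tag{4}
$$

If $U$ does not exist or $\tilde M$ is not positive definite, set $\tilde A=I$.

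**Lemma IV.1.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $\varepsilon,\delta\in(0,1)$ and $m\ge CR\varepsilon^{-2}\log(2/\delta)$. For any fixed $A_1,A_2\in\mathcal B_R$, with probability at least $1-\delta$,*

$$
|\mathcal D(\tilde A_1,\tilde A_2)-\mathcal D(A_1,A_2)|\le\varepsilon\,\mathcal D(A_1,A_2).
$$

*Proof.* See Appendix D. ∎

The argument has four steps.

1. **Splitting the Spectrum.** The extreme factor differs from $I$ in only $O(R)$ directions. The changes of both factors from $A_2$ to $A_1$ are controlled by $\mathcal D(A_1,A_2)$ alone, without the reverse divergence (Appendix A).
2. **Sketching the Moderate Factor.** The map $\Phi$ nearly preserves inner products and matrix products (Appendix B).
3. **Transporting the Extreme Factor.** The correction $U$ makes inversion and determinants exact, so the sketching error is not amplified by the condition number (Appendix C).
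4. **Recombining.** An identity writes the divergence as four terms, each of which is nearly preserved (Appendix D).

### B. Core Dimension Bounds

**Theorem IV.2.** *Let $n\ge2$, $R\ge1$ and $\varepsilon\in(0,1)$. Every family of $n$ Gaussians of radius at most $R$ has an $\varepsilon$-embedding in dimension $O(R\varepsilon^{-2}\log n)$. Given a center and its orientation, a random map independent of the family produces one with probability at least $1-1/n$.*

*Proof.* See Appendix E. ∎

**Theorem IV.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $R\ge1$, $0<\varepsilon\le\varepsilon_0$ and $R\varepsilon^{-2}\le n^{1/8}$. Then some family of $n$ Gaussians, with all pairwise divergences at most $R$, has no $\varepsilon$-embedding in dimension below $cR\varepsilon^{-2}\log n$.*

*Proof.* See Appendix F. ∎

Any member of this family is a center, so the two theorems match. The lower bound has three steps.

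1. **Storing Sets in Divergences.** Rank-one stretches and compressions encode $\lfloor n/2\rfloor$ arbitrary sets of size about $R/\varepsilon^2$.
2. **Forcing Rank One.** These Gaussians are maximally asymmetric with respect to the standard Gaussian. Their images must therefore be close to rank-one perturbations too.
3. **Counting.** A direction in $\mathbb R^m$ takes $O(m)$ bits at constant precision. The remaining terms carry only a small fraction of the information in a set.

**Remark IV.4.** Some bound on the radius is needed even if we allow rescaling and an arbitrary fixed distortion. Take $A_i=I+\tau e_ie_i^\top$ and $B_i=A_i^{-1}$ for $i\le n/2$. By (2),

$$
\mathcal D(A_i,B_j)=2\varphi(1+\tau)+\tau^2\mathbf 1_{i=j}.
$$

For large $\tau$ this matrix stays strictly diagonally dominant after distortion, so it has full rank. By (1) and (2), a divergence matrix of Gaussians on $\mathbb R^m$ has rank at most $(m+1)^2+2$. Hence $m\gtrsim\sqrt n$.

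## V. Discussions and Applications

### A. Comparison with Existing Results

For constant $R$, Theorem IV.2 gives KL divergence the dimension $O(\varepsilon^{-2}\log n)$ that [3] and [5] give Hilbertian distances. It also preserves the asymmetry of every pair. Theorem IV.3 shows that the cost of a larger radius is linear.

Linear projections of the samples, as in [9] and [10], cannot give such a result. Consider $\mathcal N(0,I)$ and the Gaussians $\mathcal N(e_i,I)$ for $i<n$. Let $\Pi$ project onto the row space of a linear map of rank $m$. After that map, the divergences to the first Gaussian are $\|\Pi e_i\|^2/2$, and they sum to at most $m/2$. An $\varepsilon$-embedding of this kind needs $m\ge(1-\varepsilon)(n-1)$.

Our matching bounds concern embeddings without rescaling. We do not determine the optimal dimension for $R<1$ or outside the range of Theorem IV.3.

### B. Applications

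*1) Retrieval of Gaussian Embeddings.* Suppose a database of $n$ Gaussians and a query chosen independently of $G$ have radius at most $R$ about a known center. The database can be mapped before the query arrives. With probability at least $1-1/n$, the nearest image is then a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate nearest neighbor, for either order of the arguments. With inverses and determinants stored, one comparison costs $O(m^2)$ operations instead of $O(d^2)$.

*2) Trust-Region Iterates.* Let $w(x)\ge1$ solve $\varphi(w)=2x$. Xiao *et al.* [12] show that $\mathrm{KL}(\mathcal N_1\|\mathcal N_2)\le x$ and $\mathrm{KL}(\mathcal N_2\|\mathcal N_3)\le y$ imply

$$
\mathrm{KL}(\mathcal N_1\|\mathcal N_3)\le\tfrac12\varphi(w(x)w(y)).
$$

Consider the Gaussians reachable from $\mathcal N_0$ in at most $k$ steps that each satisfy $\mathrm{KL}(\text{old}\|\text{new})\le x$. Since $\log w(x)\le2\sqrt x$, they have radius at most $\frac12\varphi(e^{2k\sqrt x})$. For $k\le x^{-1/2}$, any $n$ of them therefore have an $\varepsilon$-embedding in dimension $O(\varepsilon^{-2}\log n)$.

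## VI. Conclusion

KL divergence between multivariate Gaussians admits relative-error dimension reduction within the Gaussian family. Dimension $O(R\varepsilon^{-2}\log n)$ suffices for $n$ distributions of radius $R\ge1$. For small $\varepsilon$ and $R\varepsilon^{-2}\le n^{1/8}$, no map improves on this by more than a constant factor in the worst case.

## Appendix A. Lemma A.1 and Its Proof

In Appendices A–D, fix $R\ge1$ and $A_1,A_2\in\mathcal B_R$. A subscript 1 or 2 indicates the matrix from which an object is built. Put

$$
\Delta=\mathcal D(A_1,A_2),\qquad E=T_2^{-1}T_1-I=X_1+Y_2+Y_2X_1,\qquad Z=M_1-M_2.
$$

**Lemma A.1.** *The following bounds hold.*

- *(a) $\|E\|^2\le\Delta$ and $\|Z\|^2+\|\Omega_1-\Omega_2\|^2\lesssim\Delta$.*
- *(b) $\|Y_i\|^2+\|M_i-I\|^2+\operatorname{rank}\Omega_i\lesssim R$ for $i=1,2$.*
- *(c) $|\operatorname{tr}(Y_2(I-\Omega_1)h(\Omega_1))|\lesssim\Delta\sup|h|$ for every bounded real function $h$.*

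*Proof.* Use the eigensystems in (3) with $(A,B)=(A_1,A_2)$.

(a) Computing the entries $v_j^\top Eu_i$ gives

$$
\|E\|^2=\sum_{i,j}p_{ij}\bigl(a(\alpha_i)/a(\beta_j)-1\bigr)^2.
$$

We have $(x-1)^2=\varphi(x^2)-2\varphi(x)\le\varphi(x^2)$. Moreover, $\log(a(x)^2)$ is a nondecreasing 1-Lipschitz function of $\log x$. Thus $a(\alpha)^2/a(\beta)^2$ lies between $1$ and $\alpha/\beta$, and (3) gives $\|E\|^2\le\Delta$.

Each $f\in\{b,\omega\}$ is a bounded Lipschitz function of $\log x$. Hence

$$
(f(\alpha)-f(\beta))^2\lesssim\min\{1,\log^2(\alpha/\beta)\}\lesssim\varphi(\alpha/\beta).
$$

Summing against $p_{ij}$ proves the other bound.

(b) Apply (a) to the pair $(I,A_i)$ to bound the two norms. Each eigenvalue $x$ with $\omega(x)\ne0$ contributes $\varphi(1/x)\gtrsim1$ to $\mathcal D(I,A_i)$, which bounds the rank.

(c) The trace equals

$$
\sum_{i,j}p_{ij}\bigl(1/a(\beta_j)-1\bigr)\bigl(1-\omega(\alpha_i)\bigr)h(\omega(\alpha_i)).
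$$

In a nonzero term, $a(\alpha_i)=1$ and $\omega(\beta_j)=1$. The two bracketed factors then equal $a(\alpha_i)/a(\beta_j)-1$ and $\omega(\beta_j)-\omega(\alpha_i)$. By Cauchy–Schwarz, the sum has absolute value at most $\|E\|\,\|\Omega_1-\Omega_2\|\sup|h|$. Now use (a). ∎

## Appendix B. Lemma B.1 and Its Proof

We use three standard facts.

- **(G1)** [18] If $G$ has independent $\mathcal N(0,1/m)$ entries, $f$ is locally Lipschitz and $q\ge2$, then $|f(G)-\mathbb Ef(G)|_q\lesssim\sqrt{q/m}\,\bigl|\,\|\nabla f(G)\|\,\bigr|_q$.
- **(G2)** [19] If such a matrix has size $m\times k$ with $k\le m$, all its singular values lie within $(\sqrt k+x)/\sqrt m$ of $1$ with probability at least $1-2e^{-x^2/2}$.
- **(G3)** [20] For symmetric $P$ and standard Gaussian $g$, we have $|g^\top Pg-\operatorname{tr}P|\le2\sqrt x\,\|P\|+2x\|P\|_{\rm op}$ with probability at least $1-2e^{-x}$.

**Lemma B.1.** *Let $2\le q\le m$, and let $P,Q$ be fixed $d\times d$ matrices. Then $\|\Phi(P)\|$ has $L^q$ norm $O(\|P\|)$. Both*

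$$
\langle\Phi(P),\Phi(Q)\rangle-\langle P,Q\rangle\qquad\text{and}\qquad\|\Phi(P)\Phi(Q)-\Phi(PQ)\|
$$

*have $L^q$ norm $O(\sqrt{q/m}\,\|P\|\,\|Q\|)$. If $P$ is symmetric, then with probability at least $1-2e^{-m}$,*

$$
\|\Phi(P)\|_{\rm op}\le8\|P\|/\sqrt m+16\|P\|_{\rm op}.\tag{5}
$$

*Proof.* Normalize $\|P\|=\|Q\|=1$, and write the rows of $G$ as $g_i^\top/\sqrt m$.

*Expectations.* The entries of $\Phi(P)$ are $(g_i^\top Pg_j-\mathbf 1_{i=j}\operatorname{tr}P)/m$. Therefore

$$
\mathbb E\langle\Phi(P),\Phi(Q)\rangle=\langle P,Q\rangle+\langle P,Q^\top\rangle/m.\tag{6}
$$

Let $\Phi^\circ$ be $\Phi$ with the diagonal set to zero, and let $W=\Phi^\circ(P)\Phi^\circ(Q)-\Phi^\circ(PQ)$. For $i\ne j$,

$$
W_{ij}=\frac1m g_i^\top P(S-I)Qg_j,\qquad S=\frac1m\sum_{l\ne i,j}g_lg_l^\top.
$$

Here $S$ is independent of $g_i,g_j$ and has mean $(1-2/m)I$. Also $\mathbb E\|Pgg^\top Q\|^2\le3$. Hence $\mathbb EW_{ij}^2\le m^{-2}(4/m^2+3/m)$.

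The diagonal entry $W_{ii}=m^{-2}\sum_{l\ne i}(g_i^\top Pg_l)(g_l^\top Qg_i)$ has $L^2$ norm at most $3/m$. Thus $\mathbb E\|W\|^2\le16/m$. Since $\mathbb E\|\Phi(P)-\Phi^\circ(P)\|^2\le2/m$, and likewise for $Q$ and $PQ$, Cauchy–Schwarz and (6) give

$$
\mathbb E\|\Phi(P)\Phi(Q)-\Phi(PQ)\|\lesssim m^{-1/2}.\tag{7}
$$

*Concentration.* The derivative of $G\mapsto\Phi(P)$ has norm at most $L_P=\|GP\|+\|GP^\top\|$. The function $L_P$ is 2-Lipschitz with mean at most 2, so (G1) gives $|L_P|_{2q}\lesssim1$. By (G1) and (6), $\|\Phi(P)\|$ also has $L^{2q}$ norm $O(1)$.

The two random variables in the statement have gradients of norm at most

$$
L_P\|\Phi(Q)\|+L_Q\|\Phi(P)\|+L_{PQ}.
$$

This has $L^q$ norm $O(1)$. Apply (G1) together with (6) and (7).

*Operator norm.* For a unit vector $z$, the variable $z^\top\Phi(P)z$ is distributed as $(g^\top Pg-\operatorname{tr}P)/m$. Apply (G3) with $x=4m$ on a $1/4$-net of the sphere of size at most $9^m$. The operator norm is at most twice the maximum over the net, which gives (5). ∎

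## Appendix C. Lemma C.1 and Its Proof

In this appendix and the next, let $q\ge2$, $\eta=\sqrt{q/m}$ and $\zeta=\eta\sqrt R$. Assume that $\zeta$ is below a sufficiently small absolute constant. *With high probability* means with probability $1-O(e^{-q})$. By Markov's inequality, any random variable satisfies $|\xi|\le e|\xi|_q$ with high probability.

**Lemma C.1.** *With high probability, $\tilde T_1$ and $\tilde T_2$ exist and have positive determinants, and $\tilde E=\tilde T_2^{-1}\tilde T_1-I$ satisfies*

$$
\|\tilde E-\Phi(E)\|\lesssim\zeta\sqrt\Delta,\qquad|\psi(\tilde E)-\psi(E)|\lesssim\zeta\Delta.
$$

*Proof.* **Step 1: restriction.** Let $V=\operatorname{range}\Omega_1+\operatorname{range}\Omega_2$. It has dimension $k\lesssim R$, and $X_i,Y_i,\Omega_i,E$ are supported on it. The case $k=0$ is trivial.

With respect to $V\oplus V^\perp$, the matrix $I+N\Omega_i$ is block lower triangular, with lower right block $I$. So $\tilde T_i$ is unchanged if we restrict $G$ to $V$ and compress $N$ to $V$. We do so for the rest of the proof.

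By (G2), $\|N\|_{\rm op}$ has $L^q$ norm $O(\sqrt{(k+q)/m})=O(\zeta)$. With high probability, therefore,

$$
\|N\|_{\rm op}\le C\zeta\le\tfrac12,\qquad\|G\|_{\rm op}\le2,\qquad\|U_i-I\|_{\rm op}\lesssim\zeta.\tag{8}
$$

**Step 2: concentration of $U_iN$.** Let $\hat N$ be $N$ with its eigenvalues clipped to $[-\frac12,\frac12]$. Set

$$
H_i=(I+\hat N\Omega_i)^{-1}\hat N.
$$

This matrix is defined for every $G$ and satisfies $\|H_i\|_{\rm op}\le2\|N\|_{\rm op}$. It equals $U_iN$ on (8).

Clipping is a projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. For two values $\hat N,\hat N'$ we have

$$
H_i-H_i'=(I+\hat N\Omega_i)^{-1}(\hat N-\hat N')(I+\Omega_i\hat N')^{-1}.
$$

Thus for fixed $P$, the gradient of $\operatorname{tr}(PH_i)$ in $G$ has norm at most $8\|G\|_{\rm op}\|P\|$. Writing $H_i^\circ=H_i-\mathbb EH_i$, we obtain for fixed $P,Q$

$$
|\operatorname{tr}(PH_i^\circ)|_q\lesssim\eta\|P\|,\qquad\bigl|\,\|PH_i^\circ Q\|\,\bigr|_q\lesssim\eta\|P\|\,\|Q\|.\tag{9}
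$$

The first bound is (G1). For the second, singular value decompositions give

$$
\|PH_i^\circ Q\|^2=\sum_{r,s}\sigma_r(P)^2\sigma_s(Q)^2(x_r^\top H_i^\circ y_s)^2
$$

with fixed unit vectors $x_r,y_s$. Apply the first bound and the triangle inequality in $L^{q/2}$.

If an orthogonal matrix $O$ commutes with $\Omega_i$, replacing $G$ by $GO$ replaces $H_i$ by $O^\top H_iO$. So $\mathbb EH_i$ commutes with every such $O$, and it is a scalar on each eigenspace of $\Omega_i$. Hence

$$
\mathbb EH_i=h_i(\Omega_i)\quad\text{for a function }h_i\text{ with }\sup|h_i|\lesssim\zeta.\tag{10}
$$

**Step 3: exact identities.** Work on (8). The definition of $U_i$ gives

$$
U_iG^\top G=I+H_i(I-\Omega_i),\qquad U_2=\bigl(I+H_2(\Omega_1-\Omega_2)\bigr)U_1.\tag{11}
$$

In particular $U_iG^\top GX_i=X_i$. Since $X_i+Y_i+Y_iX_i=0$, it follows that

$$
\tilde T_i^{-1}=I+GY_iU_iG^\top,\qquad\det\tilde T_i=\det(I+U_iG^\top GX_i)=\det T_i.\tag{12}
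$$

Multiplying out $\tilde T_2^{-1}\tilde T_1$ and using (11) gives

$$
\tilde E=G(E+Y_2H_2F)U_1G^\top,\qquad F=\Omega_1-\Omega_2+(I-\Omega_2)X_1.\tag{13}
$$

The deterministic matrices here satisfy

$$
(I-\Omega_2)X_1=(I-\Omega_2)E,\qquad-Y_2F=Y_2(I-\Omega_1)=E(I-\Omega_1).\tag{14}
$$

By Lemma A.1(a), $\|F\|\lesssim\sqrt\Delta$ and $\|Y_2F\|\le\sqrt\Delta$.

**Step 4: the first estimate.** By (10),

$$
Y_2H_2F=h_2(1)Y_2F+Y_2H_2^\circ F.
$$

Since $\|Y_2\|\lesssim\sqrt R$, the bound (9) shows that $\|Y_2H_2F\|\lesssim\zeta\sqrt\Delta$ with high probability. Then (8) and (13) give $\|\tilde E-GEG^\top\|\lesssim\zeta\sqrt\Delta$. Finally,

$$
\|GEG^\top-\Phi(E)\|=|\operatorname{tr}E|/\sqrt m\le\sqrt{k/m}\,\|E\|\lesssim\zeta\sqrt\Delta.
$$

**Step 5: the second estimate.** Put

$$
E'=(E+Y_2H_2F)\bigl(I+H_1(I-\Omega_1)\bigr).
$$

Moving the left factor $G$ in (13) to the right shows that $\operatorname{tr}\tilde E=\operatorname{tr}E'$ and $\psi(\tilde E)=\psi(E')$. By Step 4 and (8), $\|E'-E\|\lesssim\zeta\sqrt\Delta$.

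Suppose first that $\Delta\le1/9$. Every $P$ on the segment from $E$ to $E'$ has $\|P\|\le\frac32\sqrt\Delta\le\frac12$. Hence $\|\nabla\psi(P)\|=\|P(I+P)^{-1}\|\le3\sqrt\Delta$, and the estimate follows.

Now suppose that $\Delta>1/9$, so $\sqrt\Delta\le3\Delta$. By (12) the determinant terms cancel, leaving

$$
\psi(\tilde E)-\psi(E)=\operatorname{tr}\bigl(EH_1(I-\Omega_1)\bigr)+\operatorname{tr}(Y_2H_2F)+\operatorname{tr}\bigl((I-\Omega_1)Y_2H_2FH_1\bigr).
$$

By (10) and (14), the first two terms have expectations

$$
\operatorname{tr}\bigl(Y_2(I-\Omega_1)h_1(\Omega_1)\bigr)\qquad\text{and}\qquad-h_2(1)\operatorname{tr}\bigl(Y_2(I-\Omega_1)\bigr).
$$

Both are $O(\zeta\Delta)$ by Lemma A.1(c). By (9), the deviations from these expectations are, with high probability, $O(\eta\|E\|+\eta\|FY_2\|)=O(\zeta\sqrt\Delta)$.

The third term has absolute value at most

$$
\|Y_2(I-\Omega_1)\|\,\|H_2\|_{\rm op}\|F\|\,\|H_1\|_{\rm op}\lesssim\zeta^2\Delta.
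$$

The total is $O(\zeta\Delta)$. ∎

## Appendix D. Proof of Lemma IV.1

Expanding $\operatorname{tr}(A_2^{-1}A_1)=\operatorname{tr}\bigl(M_2^{-1}(I+E)M_1(I+E)^\top\bigr)$ gives

$$
\mathcal D(A_1,A_2)=\mathcal D(M_1,M_2)+2\langle M_2^{-1}E,Z\rangle+\langle M_2^{-1}E,EM_1\rangle+2\psi(E).\tag{15}
$$

This uses only $A_i=T_iM_iT_i^\top$ with $M_i\succ0$ and $\det T_i>0$. Under the same conditions it holds with tildes, where $\tilde Z=\Phi(Z)$.

Let $\mathcal E$ be the event that $\|\Phi(M_i-I)\|_{\rm op}\le\frac12$ for $i=1,2$. We have $\|M_i-I\|_{\rm op}\le1/64$ and $\|M_i-I\|\lesssim\sqrt R$, so $\mathcal E$ has high probability by (5).

For $s\in[0,1]$, let $M(s)=M_2+sZ$ and $\tilde M(s)=I+\Phi(M(s)-I)$. On $\mathcal E$, every $\tilde M(s)$ has spectrum in $[\frac12,\frac32]$. For fixed $s$ and $P$, each of

$$
\begin{gathered}
\|\tilde M(s)\Phi(P)-\Phi(M(s)P)\|,\qquad\|\Phi(P)\tilde M(s)-\Phi(PM(s))\|,\\
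\mathbf 1_{\mathcal E}\,\|\tilde M(s)^{-1}\Phi(P)-\Phi(M(s)^{-1}P)\|
\end{gathered}\tag{16}
$$

has $L^{2q}$ norm $O(\zeta\|P\|)$. The first two bounds are Lemma B.1 for the matrices $M(s)-I$ and $P$. For the third, apply the first to $M(s)^{-1}P$ and multiply by $\tilde M(s)^{-1}$.

*The first term of (15).* Taylor's formula for $-\log\det$ gives

$$
\mathcal D(M_1,M_2)=\int_0^1(1-s)\langle W_s,W_s^\top\rangle\,ds,\qquad W_s=M(s)^{-1}Z.
$$

On $\mathcal E$ the same formula holds with tildes, where $\tilde W_s=\tilde M(s)^{-1}\Phi(Z)$. We have $\|W_s\|\lesssim\sqrt\Delta$ and $\Phi(W_s^\top)=\Phi(W_s)^\top$. So (16), Lemma B.1 and Cauchy–Schwarz give

$$
\bigl|\mathbf 1_{\mathcal E}\bigl(\langle\tilde W_s,\tilde W_s^\top\rangle-\langle W_s,W_s^\top\rangle\bigr)\bigr|_q\lesssim\zeta\Delta.
$$

By Minkowski's integral inequality, the first term changes by $O(\zeta\Delta)$ with high probability.

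*The other terms.* By (16) and Lemma C.1, with high probability,

$$
\|\tilde M_2^{-1}\tilde E-\Phi(M_2^{-1}E)\|+\|\tilde E\tilde M_1-\Phi(EM_1)\|\lesssim\zeta\sqrt\Delta.
$$

The matrices $M_2^{-1}E$, $EM_1$ and $Z$ have norm $O(\sqrt\Delta)$. By Lemma B.1, the two inner products in (15) therefore change by $O(\zeta\Delta)$ with high probability. Lemma C.1 gives the same bound for the last term.

We have shown that $|\mathcal D(\tilde A_1,\tilde A_2)-\Delta|\lesssim\zeta\Delta$ with probability $1-O(e^{-q})$. Take $q$ to be a large constant multiple of $\log(2/\delta)$. For $C$ large enough, the hypothesis on $m$ makes $\zeta$ a sufficiently small multiple of $\varepsilon$. ∎

## Appendix E. Proof of Theorem IV.2

Apply (1) to the family and its center. Then apply the congruence that sends the center to $I$. This gives matrices $A_i$ with $\mathcal D(A_i,A_j)=2\,\mathrm{KL}(\mathcal N_i\|\mathcal N_j)$.

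If $\mathrm{KL}(\mathcal N_0\|\mathcal N_i)\le R$ for all $i$, then $A_i\in\mathcal B_R$. Output $\mathcal N(0,\tilde A_i)$, using the same $G$ for all $i$. Lemma IV.1 with $\delta=n^{-3}$ and a union bound over ordered pairs prove the claim.

In the other orientation, $A_i^{-1}\in\mathcal B_R$. Apply (4) to the inverses and invert the outputs. The identity $\mathcal D(A,B)=\mathcal D(B^{-1},A^{-1})$ gives the same conclusion. ∎

## Appendix F. Proof of Theorem IV.3

We first prove a stability lemma and a compression lemma.

### A. Lemma F.1 and Its Proof

**Lemma F.1.** *Let $t\ge3/2$ and $0<\varepsilon\le1/100$. Suppose $P\succ0$ satisfies*

$$
|\mathcal D(P,I)-\varphi(t)|\le\varepsilon\varphi(t),\qquad\mathcal D(I,P)\le(1+\varepsilon)\varphi(1/t).
$$

*Let $\lambda$ be its largest eigenvalue, with unit eigenvector $w$. Then $0.9t\le\lambda\lesssim t$, and*

$$
P-I=(\lambda-1)ww^\top+Q\qquad\text{with}\qquad\|Q\|^2\lesssim\varepsilon t.
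$$

*Proof.* Write $\varphi(e^s)=s^2g(s)$, where $g(s)=\int_0^1(1-y)e^{sy}\,dy$. The function $(\log g)'$ is positive and increasing, and equals $1/3$ at $0$. Define $r(x)=\varphi(1/x)/\varphi(x)$, with $r(1)=1$. Then $r(e^s)=g(-s)/g(s)$, so

$$
\frac{d}{ds}\log r(e^s)\le-\frac13\quad\text{for all }s.\tag{17}
$$

In particular $r$ is decreasing. Summing over the eigenvalues gives $\mathcal D(I,P)\ge r(\lambda)\mathcal D(P,I)$, and hence $r(\lambda)\le\frac{1+\varepsilon}{1-\varepsilon}r(t)$. By (17), $\lambda\ge te^{-7\varepsilon}\ge0.9t$. Also $\varphi(\lambda)\le2t$, which gives $\lambda\lesssim t$.

The function $s\mapsto\varphi(e^{-s})$ is increasing and 1-Lipschitz for $s\ge0$. Thus $\varphi(1/\lambda)\ge\varphi(1/t)-7\varepsilon$. Since $\varphi(1/t)\le\log t$, the remaining eigenvalues $\lambda_i$ satisfy

$$
\sum_i\varphi(1/\lambda_i)\le\beta:=\varepsilon(7+\log t).
$$

Each of them is therefore at most $e^{1+\beta}$. The elementary inequality $(x-1)^2\le2\max\{1,x\}^2\varphi(1/x)$ now gives

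$$
\|Q\|^2\le2e^{2+2\beta}\beta\lesssim\varepsilon t^{2\varepsilon}(7+\log t)\lesssim\varepsilon t.\qquad∎
$$

### B. Lemma F.2 and Its Proof

**Lemma F.2.** *Let $x,z_1,\dots,z_\ell$ be Euclidean vectors with $\|z_j\|\le L$, and let $\delta>0$. Some sum $\hat x$ of at most $L^2\|x\|^2/\delta^2$ terms of the form $\pm\delta z_j/L^2$ satisfies $|\langle x-\hat x,z_j\rangle|\le\delta$ for all $j$.*

*Proof.* Start from $\hat x=0$. Whenever an index $j$ violates the conclusion, add $\pm\delta z_j/L^2$ with the sign of $\langle x-\hat x,z_j\rangle$. Each addition lowers $\|x-\hat x\|^2$ by at least $\delta^2/L^2$. ∎

### C. Proof of Theorem IV.3

We choose small absolute constants $\kappa\le1/2$, $\rho$ and $\varepsilon_0$, in that order. Put

$$
\tau=R/2,\quad t=1+\tau,\quad\gamma=\frac1{2\sqrt t},\quad k=\lfloor\kappa t/\varepsilon^2\rfloor,\quad\ell=\lfloor\sqrt n\rfloor,\quad\nu=\lfloor n/2\rfloor.
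$$

For $\varepsilon_0$ small, $n$ is large and $4t\le k\le n^{1/8}$.

**Step 1: the instances.** Let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. For a $k$-subset $S$ of $\{1,\dots,\ell\}$ and for $1\le j\le\ell$, define unit vectors and matrices

$$
u_S=\frac1{\sqrt2}\Bigl(e_0+\frac1{\sqrt k}\sum_{i\in S}e_i\Bigr),\qquad v_j=\gamma e_0+\sqrt{1-\gamma^2}\,e_j,
$$

$$
A_S=I+\tau u_Su_S^\top,\qquad B_j=(I+\tau v_jv_j^\top)^{-1}.
$$

An instance is specified by a sequence of $\nu$ such sets. It consists of the centered Gaussians with covariances $I$, all $B_j$, and the $\nu$ matrices $A_S$. Copies of $\mathcal N(0,I)$ bring its size to $n$.

We have $\langle u_S,v_j\rangle^2\le1/(2t)$. For any ordered pair of members, each of the three terms in (2) is then at most $\tau$. So all values of $\mathcal D$ are at most $3\tau$, and all KL divergences are at most $R$.

Let

$$
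\Gamma_{Sj}=\langle A_S-I,B_j^{-1}-I\rangle=\tau^2\langle u_S,v_j\rangle^2.
$$

This equals $\tau^2\gamma^2/2$ when $j\notin S$. Since $\tau\ge t/3$, its value for $j\in S$ is larger by at least

$$
\tau^2\gamma\sqrt{(1-\gamma^2)/k}\ \ge\ \frac{\varepsilon t}{36\sqrt\kappa}.\tag{18}
$$

**Step 2: the structure of an embedding.** Suppose that every instance has an $\varepsilon$-embedding in dimension at most $m$. Adding common independent coordinates makes the dimension exactly $m$. We may assume $m\le t\varepsilon^{-2}\log n$.

Fix an instance and its embedding. Apply (1) and a congruence so that the image of $\mathcal N(0,I)$ becomes the identity of size $m+1$. Denote the other images by $\tilde A_S$ and $\tilde B_j$. By (2),

$$
\tilde\Gamma_{Sj}:=\langle\tilde A_S-I,\tilde B_j^{-1}-I\rangle\quad\text{satisfies}\quad|\tilde\Gamma_{Sj}-\Gamma_{Sj}|\le5\varepsilon t.\tag{19}
$$

Lemma F.1 applies to $\tilde A_S$ and to $\tilde B_j^{-1}$. It gives

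$$
\tilde A_S-I=\sigma_Sw_Sw_S^\top+Q_S,\qquad\tilde B_j^{-1}-I=\sigma_jw_jw_j^\top+Q_j,
$$

with $0.9t\le1+\sigma\lesssim t$ and $\|Q\|^2\lesssim\varepsilon t$ in both cases. Keeping one term of (3) gives

$$
\langle w_S,w_j\rangle^2\,\varphi\bigl((1+\sigma_S)(1+\sigma_j)\bigr)\le\mathcal D(\tilde A_S,\tilde B_j)\le6t.
$$

The value of $\varphi$ here is at least $\varphi(0.81t^2)\gtrsim t^2$. Therefore

$$
|\langle w_S,w_j\rangle|\lesssim t^{-1/2}.\tag{20}
$$

Define pairs of matrices

$$
x_S=\Bigl(\frac{Q_S}{\sqrt{\varepsilon t}},\ \frac{\sigma_Sw_Sw_S^\top}{t}\Bigr),\qquad z_j=\Bigl(\frac{\tilde B_j^{-1}-I}{t},\ \frac{Q_j}{\sqrt{\varepsilon t}}\Bigr).
$$

Both have norm $O(1)$, and

$$
\tilde\Gamma_{Sj}=\sigma_S\sigma_j\langle w_S,w_j\rangle^2+t\sqrt{\varepsilon t}\,\langle x_S,z_j\rangle.\tag{21}
$$

**Step 3: the encoding.** The cost of a record is the natural logarithm of the number of its possible values.

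First record every $\sigma_j$, $w_j$ and $z_j$ to accuracy $\varepsilon/t$, using fixed nets and keeping $w_j$ on the unit sphere. This costs $O(\ell m^2\log n)$ in total. The rounding preserves (20) and changes the right side of (21) by $O(\varepsilon t)$. We use the rounded values from now on.

For each of the $\nu$ sets $S$, record four items.

1. The number $\sigma_S$, to accuracy $\varepsilon t$. This costs $O(\log(1/\varepsilon))$.
2. A point $\hat w_S$ of a fixed $\rho$-net of the unit sphere with $\|w_S-\hat w_S\|\le\rho$. This costs at most $(m+1)\log(3/\rho)$.
3. The signed indices from Lemma F.2 for $w_S-\hat w_S$ and the vectors $w_j$, with $\delta=\varepsilon/\sqrt t$. There are at most $\rho^2t/\varepsilon^2$ of them.
4. The signed indices from Lemma F.2 for $x_S$ and the vectors $z_j$, with $\delta=\sqrt{\varepsilon/t}$. There are $O(t/\varepsilon)$ of them.

A list of at most $p$ signed indices costs at most $p\log(2\ell+1)\le p\log n$.

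These records determine $\langle w_S,w_j\rangle$ to within $\varepsilon/\sqrt t$ and $\langle x_S,z_j\rangle$ to within $\sqrt{\varepsilon/t}$. By (19)–(21), they determine $\Gamma_{Sj}$ to within $C_1\varepsilon t$, where $C_1$ does not depend on $\kappa$ or $\rho$.

Choose $\kappa$ so that $1/(36\sqrt\kappa)>2C_1$. By (18), the records then determine the whole sequence of sets.

**Step 4: counting.** There are $\binom\ell k^\nu$ sequences, and

$$
\log\binom\ell k\ge k\log(\ell/k)\ge\frac{\kappa t\log n}{8\varepsilon^2}.
$$

The shared records cost $O(n^{-1/4}\log^3n)=O(1)$ per set. Since distinct sequences have distinct records,

$$
\frac{\kappa t\log n}{8\varepsilon^2}\le(m+1)\log\frac3\rho+\frac{\rho^2t\log n}{\varepsilon^2}+\frac{C_2t\log n}{\varepsilon}
$$

for an absolute constant $C_2$. Take $\rho^2=\kappa/32$ and $\varepsilon_0\le\kappa/(32C_2)$. Then

$$
(m+1)\log\frac3\rho\ge\frac{\kappa t\log n}{16\varepsilon^2}.
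$$

Since $t\ge R/2$, we conclude that $m\gtrsim R\varepsilon^{-2}\log n$. ∎
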